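# The Price of Learning Importance Weights: An Exact Asymptotic Lower Bound under Logistic Covariate Shift, and a Classifier That Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

Under unknown covariate shift, a model can be evaluated by reweighting $n$ labeled points with a logistic classifier trained against $kn$ unlabeled points. AdaEval does this and reports intervals that treat the learned weights as known. We determine how large the neglected variance can be and how much of it can be avoided. Throughout, the logistic model is correctly specified, the features are bounded and of fixed dimension, $k$ is fixed, and $n\to\infty$.

Call the *inflation* of a method the largest ratio, over bounded metrics, of its asymptotic variance to that of weighting with known weights. For every problem we compute a number $\rho^*$ from a one-parameter eigenvalue condition. No estimator based on the same two samples has inflation below $\rho^*$, in the local minimax sense. Logistic regression attains $\rho^*$ once the unlabeled class is upweighted by $\rho^*/(\rho^*-1)$, read as infinity when $\rho^*=1$. Ordinary logistic regression is strictly suboptimal whenever there is a shift and the features have a density. Its inflation is nevertheless at most $\rho^*+1/3$, and $1/3$ is sharp. We also find its exact worst-case inflation given only the range of the weights.

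## 1 Introduction

Importance weights are usually estimated and then treated as known. In missing-data problems this is safe: fitting a correct selection model by maximum likelihood can only lower the asymptotic variance (Robins et al., 1994). Under covariate shift the guarantee fails, because the target distribution is itself seen only through a sample.

AdaEval (Anonymous, 2027) meets this difficulty directly. It combines PPI++ (Angelopoulos et al., 2024) with weights from a logistic classifier trained on $n$ labeled and $5n$ unlabeled points. Its Theorem 2 gives the variance $\sigma^2_{\rm known}+\sigma^2_{\rm weight}$. Its intervals omit the second term, which can have either sign. The size of that term is left unbounded, and the effective sample size is bounded only for known weights.

We ask how large this term can be, and whether a different classifier or a different estimator could reduce it.

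**Problem setting.** We work in the setting of that theorem: a correctly specified logistic density ratio, bounded features of fixed dimension, a fixed ratio $k$ of unlabeled to labeled points, and first-order asymptotics. One set of weights typically serves many models and metrics. We therefore judge a method by its inflation, the worst case over bounded metrics of its variance divided by $\sigma^2_{\rm known}$.

**Contributions.** In this setting we prove four results.

1. **Lower bound.** For every problem we compute $\rho^*\ge1$ and construct a metric on which every estimator using the two samples has local minimax variance at least $\rho^*\sigma^2_{\rm known}$ (Theorem 1). This includes estimators that model the outcome.

2. **An optimal classifier.** Logistic regression with one data-driven class weight attains $\rho^*$ without looking at the labels (Theorem 2). We also characterize the regular fitting rules and the values of $k$ for which treating the weights as known is always safe (Theorem 3).

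3. **The exact room for improvement.** The inflation of ordinary logistic regression is at most $\rho^*+1/3$, and we give the sharp bound for each value of $\rho^*$ (Theorem 4). A better estimator can therefore remove up to a quarter of this inflation, and no more.

4. **Worst-case coverage.** We give the exact worst-case inflation of ordinary logistic regression when the weights lie in $[w_{\min},w_{\max}]$ (Theorem 5). It is at most $(1+\sqrt2)/2$ whenever $kw_{\min}\ge1$.

## 2 Related Work

**When estimated weights help.** The benefit of estimating weights is classical (Robins et al., 1994; Henmi & Eguchi, 2004). Henmi et al. (2007) prove it for importance sampling with a known target, which corresponds to $k=\infty$. Kawakita & Kanamori (2013) prove it when there is no shift and $k>1$. Theorem 3 gives a necessary and sufficient condition that connects these two cases. Reifeis & Hudgens (2022) show that, for the treatment effect on the treated, ignoring weight estimation can be conservative or anticonservative. Pournaderi (2026) studies estimated weights and efficiency in weighted conformal prediction. We know of no earlier sharp bound on the inflation, or rule that minimizes it.

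**Efficiency and density ratio estimation.** Hahn (1998) and Chen et al. (2008) derive efficiency bounds one outcome at a time, the latter also for parametric selection models. Theorem 1 uses the same method of least favorable submodels. What it adds is the worst outcome and the value of the ratio. Qin (1998) shows that the logistic score is the optimal estimating equation for the coefficients, and our identity (8) is the same Gauss–Markov argument. The infinite class weight goes back to Owen (2007) and Fithian & Hastie (2013).

**Worst-case versus least-squares solutions.** After linearization, minimizing inflation is an operator-norm completion problem of the kind solved by Parrott (1978) and Davis et al. (1982). Comparing least-squares with worst-case-optimal estimators is familiar in $H^\infty$ filtering (Hassibi & Kailath, 2001). Our ratio $4/3$ is the square of the norm of $2\times2$ triangular truncation (Angelos et al., 1992). The proofs below are direct and do not use these results.

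## 3 Preliminaries

**Setup.** We observe two independent samples:

- **Labeled source data:** $(X_i,Z_i)_{i\le n}$, i.i.d. from $Q$.
- **Unlabeled target data:** $(X^u_j)_{j\le m}$, i.i.d. from $P_X$, with $m=kn$.

A *metric* $Z$ is a bounded, nonconstant random variable whose conditional law given $X$ is the same under $P$ and $Q$. The estimand is $\mu=\mathbb E_PZ$. With features $\xi=\xi(X)\in\mathbb R^d$ and $\psi=(1,\xi)$, the density ratio is
$$w=dP_X/dQ_X=\exp(\theta_*^\top\psi),\qquad\theta_*=(\beta_0,\beta).$$
A *problem* is a choice of $(Q_X,\xi,\beta,k)$. Unmarked expectations, norms and inner products refer to $Q$. We write $\bar\xi=\mathbb E\xi$ and $\Sigma=\operatorname{Var}(\xi)$.

**Weighted estimator.** Given $\hat\beta$, let $\tilde w_i\propto\exp(\hat\beta^\top\xi(X_i))$ have average one, and set
$$\hat\mu=\frac1n\sum_i\tilde w_iZ_i,\qquad\hat\sigma^2=\frac1n\sum_i\tilde w_i^2(Z_i-\hat\mu)^2 .$$
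The *plug-in interval* is $\hat\mu\pm z\hat\sigma/\sqrt n$, where $z$ is a normal quantile. With the true $\beta$, the asymptotic variance of $\hat\mu$ is $\sigma^2_{\rm known}=\mathbb E[w^2(Z-\mu)^2]$.

**Fitting rules.** A rule that computes $\hat\beta$ from the covariates is *regular* if
$$\hat\beta-\beta=\frac1m\sum_j\frac{F(X_j^u)}{w(X_j^u)}-\frac1n\sum_iF(X_i)+o_p(n^{-1/2})\tag{1}$$
for a square-integrable $F$ with $\mathbb EF=0$ and $\mathbb E[F\xi^\top]=I$. Every estimator that is regular and asymptotically linear in the usual sense has this form (Appendix A.1).

**Inflation.** Let $V(F,Z)$ be the asymptotic variance of $\sqrt n(\hat\mu-\mu)$ under such a rule. Its inflation is
$$\rho(F)=\sup_Z\frac{V(F,Z)}{\sigma^2_{\rm known}(Z)}.$$
The infimum over metrics of the limiting coverage of the plug-in interval is exactly $2\Phi\big(z/\sqrt{\rho(F)}\big)-1$.

**Synthetic labels.** AdaEval applies $\hat\mu$ to the residual $Z=\phi-\lambda\hat E$, where $\phi$ is the performance metric and $\hat E$ is the annotator's prediction. It then adds an independent average of $\lambda\hat E$. This adds the same nonnegative term to the true and plug-in variances. Since $\rho(F)\ge1$, our upper bounds apply to AdaEval unchanged, and our worst cases arise at $\lambda=0$.

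## 4 Class-Weighted Logistic Weights

### 4.1 The Classifier

For $t>0$, run logistic regression with each unlabeled point counted $1/t$ times. In terms of the log density ratio $\theta^\top\psi$, the score equation is
$$\frac1n\sum_i\frac{k\,e^{\theta^\top\psi(X_i)}\,\psi(X_i)}{k\,e^{\theta^\top\psi(X_i)}+t}=\frac1m\sum_j\frac{k\,\psi(X_j^u)}{k\,e^{\theta^\top\psi(X_j^u)}+t}.\tag{2}$$
The case $t=1$ is ordinary logistic regression, as analyzed for AdaEval. The case $t=k$ balances the classes. The equation also makes sense at $t=0$, the infinite class weight.

Define
$$\pi_t=\frac{kw}{kw+t},\qquad\bar\xi_t=\frac{\mathbb E[\pi_t\xi]}{\mathbb E\pi_t},\qquad S_t=\mathbb E\big[\pi_t(\xi-\bar\xi_t)(\xi-\bar\xi_t)^\top\big].$$
Lemma 2 shows that (2) is a regular rule with
$$F_t=S_t^{-1}\pi_t(\xi-\bar\xi_t).$$

### 4.2 Choice of Class Weight

The quantities that govern the problem are
$$t^*=\inf\{t\in(0,1):S_t\succeq(1-t)\Sigma\},\qquad\rho^*=\frac1{1-t^*}.\tag{3}$$
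The class weight $1/t^*$ equals $\rho^*/(\rho^*-1)$.

Our procedure first fits ordinary logistic regression. It then computes $\hat t$ from (3), using the fitted weights and the empirical law of the labeled covariates. This is a bisection in one variable. Finally it solves (2) with $t=\hat t$. No step uses labels.

### 4.3 Confidence Intervals

We widen the plug-in interval by the factor $(1-\hat t)^{-1/2}$. This single number can be released with the weights and serves every metric evaluated later.

## 5 Theoretical Analysis

Complete proofs are in Appendix A. The examples that show sharpness are in Appendix B.

**Assumptions.** All results assume the following.

- (A1) **Correct specification:** $w=\exp(\theta_*^\top\psi)$.
- (A2) **Features:** $\xi$ is bounded, $d\ge1$ is fixed, and $\Sigma$ is nonsingular.
- (A3) **Sampling:** the data are as in Section 3, $k>0$ is fixed, and $n\to\infty$.

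In particular $w$ is bounded away from $0$ and $\infty$, so $t^*<1$.

**Theorem 1 (Lower Bound).** *For every problem there are a metric $Z$ and a path of models through it, indexed by $\varepsilon$ and satisfying (A1)–(A3), with the following property. For every estimator $T_n$ based on the two samples and every nondecreasing, lower semicontinuous loss $L\ge0$,*
$$\lim_{C\to\infty}\liminf_{n\to\infty}\sup_{|\varepsilon|\le C/\sqrt n}\mathbb E_\varepsilon L\big(\sqrt n\,|T_n-\mu(\varepsilon)|\big)\ \ge\ \mathbb E\,L(|G|),$$
*where $G\sim\mathcal N(0,\rho^*\sigma^2_{\rm known})$.*

*Proof sketch.* If $t^*>0$, a null vector of $S_{t^*}-(1-t^*)\Sigma$ determines the worst metric for the rule $F_{t^*}$. On that metric, the influence function of $\hat\mu$ is a score of the model. So $\hat\mu$ is efficient there and cannot be improved. □

**Theorem 2 (Attainment).** *The procedure of Section 4.2 satisfies $\hat t\to t^*$ in probability and is a regular rule with $F=F_{t^*}$. Moreover*
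$$\rho(F_{t^*})=\rho^*=\min_F\rho(F).$$
*The interval of Section 4.3 has at least nominal limiting coverage for every metric.*

*Proof sketch.* Maximizing over metrics turns the condition $\rho(F)\le1/(1-t)$ into a bound on $\mathbb E[FF^\top/\pi_t]$. This matrix is smallest at $F=F_t$. □

**Theorem 3 (When Weights May Be Treated as Known).** *Let*
$$k^*=\lambda_{\max}\Big(\Sigma^{-1}\,\mathbb E\big[(\xi-\bar\xi)(\xi-\bar\xi)^\top/w\big]\Big).$$
*Under a regular rule, the plug-in interval has at least nominal limiting coverage for every metric if and only if $F=F_0$ and $k\ge k^*$. In particular, $\rho^*=1$ if and only if $k\ge k^*$.*

If $w\ge w_{\min}$, then $k^*\le1/w_{\min}$.

**Theorem 4 (Room for Improvement).** *Ordinary logistic regression satisfies*
$$\rho^*\ \le\ \rho(F_1)\ \le\ \frac{\rho^*+1+2\sqrt{\rho^{*2}-\rho^*+1}}{3}\ \le\ \rho^*+\frac13.\tag{4}$$
*The first inequality is strict if $\beta\ne0$ and $\xi$ has a Lebesgue density.*

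*The second is sharp. For every $k$ and $R\ge1$ there are problems with $d=2$ along which $\rho^*\to R$ and the gap in that inequality tends to zero. For $R=1$ they can be chosen with $\rho^*=1$ exactly, so that $\rho(F_1)\to4/3$.*

The constant $1/3$ does not depend on the features, the strength of the shift, or $k$. Other familiar class weights have no such guarantee.

**Proposition 1 (Other Class Weights).** *Fix $k$. For each $t>0$, the supremum of $\rho(F_t)$ over problems with $\rho^*=1$ is at least $1+t/4$. The supremum of $\rho(F_0)$ over problems with $\rho^*<2$ is infinite.*

**Theorem 5 (Worst Case for a Given Weight Range).** *Fix $k$ and $0<w_{\min}<1<w_{\max}$, and put*
$$\pi_-=\frac{kw_{\min}}{1+kw_{\min}},\qquad\pi_+=\frac{kw_{\max}}{1+kw_{\max}},\qquad A=\frac1{kw_{\min}}.$$
*The maximum of $\rho(F_1)$ over all problems with $w_{\min}\le w\le w_{\max}$ is*
$$\Psi=\begin{cases}A,&A\ge1+\pi_+-\pi_-,\\[4pt]\dfrac{\pi_-+\pi_+-1}{2\sqrt{\pi_-\pi_+}-1},&\text{otherwise.}\end{cases}$$
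*It is attained with $d=2$. If $kw_{\min}\ge1$, then $\Psi\le(1+\sqrt2)/2$.*

The extreme values of $\rho(F_1)$ in Theorems 4 and 5 are approached by $0$–$1$ metrics, so restricting attention to accuracy does not improve these bounds.

## 6 Consequences for AdaEval

Table 1 evaluates our formulas for ordinary logistic regression.

**Table 1:** Worst-case inflation, and worst-case limiting coverage of the nominal 90% plug-in interval, under (A1)–(A3).

| Class of problems | Inflation | Coverage |
|---|---|---|
| $k=5$ and $e^{-1}\le w\le e$ | $1.046$ | $0.892$ |
| $kw_{\min}\ge1$ | $(1+\sqrt2)/2$ | $0.866$ |
| $k\ge k^*$ | $4/3$ | $0.846$ |

In all three rows $\rho^*=1$. The rule $t=0$ therefore gives limiting coverage at least $0.90$, with the same limiting interval length.

**The ImageNet experiment.** AdaEval samples labels with probability proportional to $e^{s}$ for a score $s\in[0,1]$, and uses $k=5$. The true weights therefore fall in the first row. The reported coverage is $0.814$–$0.867$. Under the assumptions of its Theorem 2, omitting $\sigma^2_{\rm weight}$ costs less than one percentage point, whatever the features and the metric. The shortfall must come from effects outside that theorem, such as misspecification or a feature dimension exceeding $n$. This agrees with the reported failure of variance corrections to close the gap.

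**Effective sample size.** AdaEval's Proposition 1 bounds the effective sample size for known weights. Dividing that bound by $\Psi$ gives an asymptotic bound for learned weights.

## 7 Discussion

**On small and large weights.** Large weights drive $\sigma^2_{\rm known}$. The relative price of learning the weights comes from the small ones, through the term $\mathbb E[f^2/(kw)]$ in (5) below. Where $w$ is small, unlabeled points are scarce compared with labeled ones.

**On class balancing.** The optimal class weight $1/t^*$ always exceeds one. When $k>1$, it upweights the class that is already larger. Balancing the classes moves in the opposite direction. By Proposition 1 its worst-case inflation is at least $1+k/4$, even among problems where no inflation is necessary.

**Limitations.** (1) The results are first-order and fixed-dimensional. They do not cover misspecification, penalization, clipping or Platt scaling. (2) Theorem 1 takes $m$ to be the total number of unlabeled points available to the estimator. (3) Inflation is a worst-case criterion, and another estimator may be better for a particular metric. (4) Estimating $V(F,Z)$ separately for each metric also restores coverage. In that case $\sqrt{\rho(F)}$ measures the worst-case increase in interval length.

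## 8 Conclusion

For a correctly specified logistic shift in fixed dimension, the worst-case asymptotic price of learning importance weights is exactly $\rho^*$. One class weight attains it, and no estimator using the same data does better. Ordinary logistic regression is within $1/3$ of this limit, and there are problems on which that gap is approached.

## References

A. N. Angelopoulos, J. C. Duchi, and T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2024.

J. R. Angelos, C. C. Cowen, and S. K. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra and its Applications*, 170, 1992.

Anonymous. AdaEval: Adaptive importance weighting for reliable model evaluation under unknown covariate shift. Submitted to ICLR, 2027.

X. Chen, H. Hong, and A. Tarozzi. Semiparametric efficiency in GMM models with auxiliary data. *Annals of Statistics*, 36, 2008.

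C. Davis, W. M. Kahan, and H. F. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. *SIAM Journal on Numerical Analysis*, 19, 1982.

W. Fithian and T. Hastie. Finite-sample equivalence in statistical models for presence-only data. *Annals of Applied Statistics*, 7, 2013.

J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66, 1998.

B. Hassibi and T. Kailath. $H^\infty$ bounds for least-squares estimators. *IEEE Transactions on Automatic Control*, 46, 2001.

M. Henmi and S. Eguchi. A paradox concerning nuisance parameters and projected estimating functions. *Biometrika*, 91, 2004.

M. Henmi, R. Yoshida, and S. Eguchi. Importance sampling via the estimated sampler. *Biometrika*, 94, 2007.

M. Kawakita and T. Kanamori. Semi-supervised learning with density-ratio estimation. *Machine Learning*, 91, 2013.

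A. B. Owen. Infinitely imbalanced logistic regression. *Journal of Machine Learning Research*, 8, 2007.

S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *Journal of Functional Analysis*, 30, 1978.

M. Pournaderi. Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052, 2026.

J. Qin. Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika*, 85, 1998.

S. A. Reifeis and M. G. Hudgens. On variance of the treatment effect in the treated when estimated by inverse probability weighting. *American Journal of Epidemiology*, 191, 2022.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89, 1994.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

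## A Proofs of Main Results

Throughout, "affine" means an affine function of $\xi$, and $U$ is the span of the coordinates of $\xi-\bar\xi$.

### A.1 Asymptotic Expansions

**The form (1).** Suppose $\hat\beta$ is regular in the usual sense and asymptotically linear, with centered influence functions $I_Q$ and $I_P$ for the two sample averages. Tilting both $Q_X$ and $P_X$ by $e^{\varepsilon s}$, with $s$ bounded, leaves $\beta$ unchanged. Le Cam's third lemma gives $\mathbb E[I_Qs]+\mathbb E_P[I_Ps]=0$ for all such $s$, so $I_Q=-wI_P$. Tilting only $P_X$ by $e^{\varepsilon v^\top\xi}$ moves $\beta$ by $\varepsilon v$, so $\mathbb E_P[I_P\xi^\top]=I$. This is (1) with $F=wI_P$.

**Lemma 1.** *Let $h=w(Z-\mu)$, $b=\mathbb E[h\xi]$ and $f=b^\top F$. Under a regular rule, $\hat\sigma^2\to\|h\|^2=\sigma^2_{\rm known}$ in probability, and $\sqrt n(\hat\mu-\mu)\Rightarrow\mathcal N(0,V)$ with*
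$$V=\|h-f\|^2+\mathbb E\big[f^2/(kw)\big].\tag{5}$$

*Proof.* Regard $\hat\mu$ as a function of the slope. At $\beta$ its value is $\mu+n^{-1}\sum_ih_i+o_p(n^{-1/2})$, and its gradient tends to $b$ in probability. Its second derivatives are bounded because $Z$ and $\xi$ are. By (1),
$$\hat\mu-\mu=\frac1n\sum_i(h-f)(X_i,Z_i)+\frac1m\sum_j\frac{f(X^u_j)}{w(X^u_j)}+o_p(n^{-1/2}).$$
The two averages are centered and independent, and $\mathbb E_P[f^2/w^2]=\mathbb E[f^2/w]$. This gives (5). The limit of $\hat\sigma^2$ follows from $\max_i|\tilde w_i-w(X_i)|\to0$ and $\hat\mu\to\mu$ in probability. □

**Lemma 2.** *If $0\le\hat t\to t<\infty$ in probability, then solving (2) at $\hat t$ is a regular rule with $F=F_t$.*

*Proof.* Let $G_n(\theta,s)$ be the left side of (2) minus the right side, with $s$ in place of $t$. It is the gradient of a convex function of $\theta$, which is strictly convex with probability tending to one. Its summands are smooth, with derivatives bounded on compact subsets of $\mathbb R^{d+1}\times[0,\infty)$.

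For every $s$, $G_n(\theta_*,s)$ has mean zero. Its expected Jacobian in $\theta$ is
$$\mathbb E[\pi_s(1-\pi_s)\psi\psi^\top]+\mathbb E[\pi_s^2\psi\psi^\top]=\mathbb E[\pi_s\psi\psi^\top]=:H_s\succ0.$$
The derivative $\partial_sG_n(\theta_*,s)$ is also centered, so $\int_0^{t+1}n|\partial_sG_n(\theta_*,s)|^2\,ds=O_p(1)$. By Cauchy–Schwarz,
$$\sqrt n\,|G_n(\theta_*,\hat t)-G_n(\theta_*,t)|=|\hat t-t|^{1/2}O_p(1)=o_p(1).$$
Hence, uniformly over bounded $v$,
$$\sqrt n\,G_n(\theta_*+v/\sqrt n,\hat t)=\sqrt n\,G_n(\theta_*,t)+H_tv+o_p(1).$$
On a large sphere $|v|=C$, this gradient points outward with high probability. By convexity the root lies inside, so $\hat\theta-\theta_*=-H_t^{-1}G_n(\theta_*,t)+o_p(n^{-1/2})$. The slope block of $H_t^{-1}\pi_t\psi$ is $F_t$. □

### A.2 The Worst Metric for a Given Rule

Fix $F$. To each $u\in U$ with $\|u\|=1$, associate
$$b=\mathbb E[u\xi],\qquad f=b^\top F,\qquad g=f-u,\qquad a=\|f\|^2,\qquad c=\mathbb E[f^2/(kw)].$$
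The constraints on $F$ make $g$ orthogonal to all affine functions. Thus $a=1+\|g\|^2$. Also $b^\top\Sigma^{-1}b=1$. Put
$$\Delta_u(x)=x^2-(a+c)x+c.$$
Since $\Delta_u(1)=1-a\le0$, the point $1$ lies between the roots of $\Delta_u$.

**Lemma 3.** *The inflation $\rho(F)$ is the maximum, over unit $u\in U$, of the larger root of $\Delta_u$. Equivalently, for $t\in(0,1)$ and $x=1/(1-t)$,*
$$\rho(F)\le x\iff a+tc\le x\ \text{ for all unit }u\iff\mathbb E[FF^\top/\pi_t]\preceq x\Sigma^{-1}.\tag{6}$$

*Proof.* A metric independent of $X$ has $b=0$ and ratio one, so $\rho(F)\ge1$. Every nonzero bounded centered $h$ arises from a metric, namely $Z=h/w$. The form (5) is continuous on $L^2$, so we may take the supremum over all centered square-integrable $h$.

If $h\perp U$, the ratio is one. Otherwise rescale so that $h=u+v$, with $u\in U$ a unit vector and $v\perp U$. For $x>1$,
$$V-x\|h\|^2=\|v-g\|^2-x\|v\|^2+c-x .$$
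This is maximized at
$$h=u-\frac{g}{x-1},\qquad\text{where}\quad V-x\|h\|^2=\frac{a+tc-x}{t}.\tag{7}$$
Finally, $x(x-a-tc)=\Delta_u(x)$ and $a+tc=\mathbb E[f^2/\pi_t]$. □

For any $F$ satisfying the constraints in (1), $\mathbb E[FF_t^\top/\pi_t]=S_t^{-1}$. Therefore, for all $t\ge0$,
$$\mathbb E[FF^\top/\pi_t]=S_t^{-1}+\mathbb E\big[(F-F_t)(F-F_t)^\top/\pi_t\big].\tag{8}$$

### A.3 Proof of Theorem 1 (Lower Bound)

We use the Hájek–Le Cam theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5). Suppose a one-parameter family is locally asymptotically normal at rate $\sqrt n$ with information $I>0$, and $\mu(\varepsilon)$ is differentiable at $0$. Then the bound displayed in Theorem 1 holds with $G\sim\mathcal N(0,\mu'(0)^2/I)$. The paths below are smooth with bounded scores, so they are locally asymptotically normal.

*Step 1 (the case $t^*=0$).* Keep the covariate laws fixed, and let $Z=\pm1$ with conditional probabilities $(1\pm\varepsilon w)/2$. Then $\mu'(0)=I=\mathbb Ew^2=\sigma^2_{\rm known}$, as required.

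*Step 2 (the metric, for $t^*>0$).* Write $t=t^*$. By continuity and minimality, $S_t-(1-t)\Sigma$ is positive semidefinite and singular. Take a null vector $v$ with $v^\top\Sigma v=1$, and set $u=v^\top(\xi-\bar\xi)$. Then $b=\Sigma v$ and $S_t^{-1}b=\rho^*v$. For the rule $F_t$ this gives
$$f=\rho^*\pi_t\,v^\top(\xi-\bar\xi_t),\qquad a+tc=b^\top S_t^{-1}b=\rho^*.$$
Let $h=u-(f-u)/(\rho^*-1)$ and $Z=h/w$. This is a bounded, nonconstant function of $X$ with $\mu=0$. By (7), $V=\rho^*\|h\|^2$. Also $h-f=(u-f)/t$ is orthogonal to affine functions.

*Step 3 (the path).* Put $s_Q=h-f$ and $s_P=f/(kw)$. These are centered under $Q$ and $P$ respectively. Let
$$dQ_\varepsilon\propto e^{\varepsilon s_Q}\,dQ,\qquad dP_\varepsilon\propto e^{\varepsilon s_P}\,dP,$$
and keep $Z$ the same function of $X$. The difference
$$s_P-s_Q=\frac{f/\pi_t-u}{t}$$
is affine. Hence the logistic model is correct along the path.

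*Step 4 (information and derivative).* The information of the two samples, divided by $n$, is
$$I=\mathbb Es_Q^2+k\,\mathbb E_Ps_P^2=V.$$
Moreover $\mu'(0)=\mathbb E_P[Zs_P]=\mathbb E[hs_P]$, and $V=\mathbb E[(h-f)s_Q]+\mathbb E[fs_P]$. Subtracting,
$$\mu'(0)-V=\mathbb E[(h-f)(s_P-s_Q)]=0.$$
Thus $\mu'(0)^2/I=V=\rho^*\sigma^2_{\rm known}$. □

### A.4 Proof of Theorem 2 (Attainment)

*Step 1 (the optimal value).* Let $t\in(0,1)$. By (6) and (8), some $F$ has $\rho(F)\le1/(1-t)$ if and only if $S_t\succeq(1-t)\Sigma$, and in that case $F_t$ does. Hence $\inf_F\rho(F)=\rho^*$.

If $t^*>0$, the matrix inequality holds at $t^*$ by continuity, so $F_{t^*}$ attains the infimum. If $t^*=0$, then $\rho(F_t)\le1/(1-t)$ along a sequence $t\downarrow0$. Since $F_t\to F_0$ in $L^2$ and (5) is continuous in $F$, we get $\rho(F_0)=1$.

*Step 2 (monotonicity).* Suppose $S_t\succeq(1-t)\Sigma$ and $0<t<t'<1$. Put $x=1/(1-t)$ and $x'=1/(1-t')$. For the rule $F_t$ and each unit $u$, we have $\Delta_u(1)\le0\le\Delta_u(x)$. Strict convexity gives $\Delta_u(x')>0$. By (8),
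$$S_{t'}^{-1}\preceq\mathbb E[F_tF_t^\top/\pi_{t'}]\prec x'\Sigma^{-1}.$$
So the inequality in (3) holds strictly at $t'$. This algebra uses only that $w>0$ and $\Sigma\succ0$. It therefore also applies to the empirical matrices $\hat S_t$ and $\hat\Sigma$ whenever $\hat\Sigma\succ0$.

*Step 3 (the estimated class weight).* The pilot weights are uniformly consistent by Lemma 2. Hence $\hat S_t\to S_t$ for each $t$, and $\hat\Sigma\to\Sigma$, in probability.

For $t^*<t<1$ the population inequality is strict, so $\hat t\le t$ with probability tending to one. For $0<t<t^*$ it fails, so the empirical inequality fails with probability tending to one. Step 2 then gives $\hat t\ge t$. Thus $\hat t\to t^*$. Lemmas 1 and 2 give regularity and the coverage claim. □

### A.5 Proof of Theorem 3 (When Weights May Be Treated as Known)

By Lemma 1, the coverage condition is equivalent to $\rho(F)=1$. By Lemma 3, this holds exactly when the larger root of every $\Delta_u$ is $1$.

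The equation $\Delta_u(1)=0$ forces $a=1$, that is, $f=u$. Then $\Delta_u(x)=(x-1)(x-c)$, whose larger root is $1$ exactly when $c\le1$. The condition $f=u$ for all $u$ says $F=\Sigma^{-1}(\xi-\bar\xi)=F_0$. The condition $\mathbb E[u^2/(kw)]\le1$ for all unit $u$ says $k\ge k^*$. The last claim follows from Theorem 2. □

### A.6 Proof of Theorem 4 (Room for Improvement)

The first inequality in (4) is Theorem 2, and the third holds because $\rho^*\ge1$. For the second, let $x=\rho(F_1)$. We may assume $x>1$.

*Step 1 (comparison with a better rule).* Choose a unit $u$ with $\Delta_u(x)=0$ for the rule $F_1$, and let $f,g,a,c$ be as in Appendix A.2. Fix $R>\rho^*$ and $t=1-1/R$. Let $f',g',c'$ be the corresponding quantities for the rule $F_t$ and the same $u$. By Appendix A.4 and (6),
$$\|g'\|^2+tc'\le R-1 .$$
The function $f/\pi_1$ is affine, so it is orthogonal to $f'-f$. Therefore
$$D:=\|g\|^2+c=\langle g,g'\rangle+\mathbb E[ff'/(kw)].$$
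By Cauchy–Schwarz,
$$D^2\le\big(\|g\|^2+c/t\big)\big(\|g'\|^2+tc'\big)\le(R-1)D+c .$$
With $s=c/D\in(0,1]$, this reads $R\ge D+1-s$.

*Step 2 (optimization).* The equation $\Delta_u(x)=0$ is $D(x-s)=x(x-1)$. Hence
$$R\ \ge\ 1-x+D+(x-s)\ \ge\ 1-x+2\sqrt{x(x-1)}.\tag{9}$$
The right side is increasing in $x>1$. Letting $R\downarrow\rho^*$ and solving for $x$ gives (4).

*Step 3 (strictness).* Suppose $\rho(F_1)=\rho^*$. If $t^*>0$, take $b$ as in Appendix A.3. Then (6) and (8) give $b^\top F_1=b^\top F_{t^*}$. If $t^*=0$, Theorem 3 gives the same identity for any $b\ne0$.

In either case $\pi_1\ell=\pi_{t^*}\ell'$ almost surely, for nonzero affine $\ell$ and $\ell'$. Equivalently,
$$kw\,(\ell-\ell')=\ell'-t^*\ell .$$
If $\xi$ has a density, this analytic identity holds on all of $\mathbb R^d$. For $\beta\ne0$, the exponential $w$ is not a ratio of affine functions. So $\ell=\ell'$ and $(1-t^*)\ell=0$, a contradiction.

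Sharpness is proved in Appendix B. □

### A.7 Proof of Theorem 5 (Worst Case for a Given Weight Range)

*Step 1 (a scalar bound).* Take the rule $F_1$ and a unit $u\in U$. Since $f/\pi_1$ is affine,
$$a+c=\langle f,f/\pi_1\rangle=\langle u,f/\pi_1\rangle\le\|f/\pi_1\|.$$
Since $\pi_-\le\pi_1\le\pi_+$,
$$\frac{\pi_-\pi_+}{\pi_1^2}\le\frac{\pi_-+\pi_+}{\pi_1}-1 .$$
Multiply by $f^2$ and take expectations. With $y=a/(a+c)\in[\pi_-,\pi_+]$, the two bounds give
$$a+c\le\frac{\pi_-+\pi_+-y}{\pi_-\pi_+}.\tag{10}$$
Now $\Delta_u(x)=x^2-(a+c)(x-1+y)$. Hence $\rho(F_1)\le x$ for every $x>1$ satisfying
$$\pi_-\pi_+\,x^2\ \ge\ \max_{\pi_-\le y\le\pi_+}(\pi_-+\pi_+-y)(x-1+y).\tag{11}$$
Appendix B attains equality in (10) for every $y\in[\pi_-,\pi_+]$. The maximum of $\rho(F_1)$ is therefore attained, and equals the infimum of such $x$.

*Step 2 (solving (11)).* Put $x_0=1+\pi_+-\pi_-$. For $x>1$, the constraint at $y=\pi_-$ is equivalent to $x\ge A$. For $x\ge x_0$, this $y$ is the maximizer. This proves the case $A\ge x_0$.

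For $1\le x\le x_0$, the maximizer is $y=(\pi_-+\pi_++1-x)/2$, and (11) becomes
$$x\big(2\sqrt{\pi_-\pi_+}-1\big)\ge\pi_-+\pi_+-1 .$$
This linear inequality fails at $x=1$. If $A<x_0$, it holds at $x_0$. Its root is then the stated value.

*Step 3 (the universal constant).* If $kw_{\min}\ge1$, then $1/2\le\pi_1\le1$. The upper bound applies with endpoints $1/2$ and $1$, and gives $(1+\sqrt2)/2$. □

## B Extremal Examples

**Construction.** Fix $k$, weights $w_1>0$ and $w_2>1$, and a unit vector $(\alpha_1,\alpha_2)$. Let $X=(J,B)$. Under $Q$, the stratum $J$ equals $1$, $2$ or $0$ with probabilities $\eta^2$, $\eta$ and $1-\eta-\eta^2$. Set $w=w_J$, with $w_0$ chosen so that $\mathbb Ew=1$. Then $w_0\to1$ as $\eta\to0$.

Given $J=j$, let $B$ be Bernoulli$(\delta_j)$, with $\delta_0=0$ and $\delta_1,\delta_2\in(0,1)$. For $j=1,2$, let $\zeta_j$ be $\pm(B-\delta_j)\mathbf 1\{J=j\}$, scaled to unit norm. The features are
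$$\xi_1=\log w,\qquad\xi_2=\alpha_1\zeta_1+\alpha_2\zeta_2 .$$
For small $\eta$, (A1) and (A2) hold.

Since $\mathbb E[\xi_2\mid J]=0$, the matrices $\Sigma$, $S_t$ and $\mathbb E[F_sF_s^\top/\pi_t]$ are all diagonal. By (3) and (6), each of $\rho^*$ and $\rho(F_s)$ is the larger of the values computed from the two coordinates separately.

The second coordinate of $F_t$ has the form $f=\xi_2+r(\alpha_1\zeta_2-\alpha_2\zeta_1)$, for which
$$a=1+r^2,\qquad c=\frac{(\alpha_1-r\alpha_2)^2}{kw_1}+\frac{(\alpha_2+r\alpha_1)^2}{kw_2}.\tag{12}$$
By (8), $r$ minimizes $a+tc$. These quantities do not depend on $\eta$, the $\delta_j$, or the signs.

**Equality in (10).** Take $w_1=w_{\min}$, $w_2=w_{\max}$, $\eta$ small, and $u=\xi_2$. For the rule $F_1$, the function $f/\pi_1$ is proportional to $u$, and $\pi_1\in\{\pi_-,\pi_+\}$ wherever $f\ne0$. Both inequalities leading to (10) are therefore equalities. As $(\alpha_1,\alpha_2)$ turns from $(1,0)$ to $(0,1)$, $y$ covers $[\pi_-,\pi_+]$.

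**A limiting family.** Given $p,q>0$, take $kw_1=1/(p^2+q^2)$ and $(\alpha_1,\alpha_2)\propto(p,q)$. As $\eta\to0$,
$$\frac{\mathbb E[(\xi_1-\mathbb E\xi_1)^2/w]}{\operatorname{Var}(\xi_1)}\to\frac1{w_2},$$
because stratum $2$ contributes order $\eta$ to both moments and the other strata contribute $O(\eta^2)$. So when $kw_2>1$ and $\eta$ is small, the first coordinate contributes exactly $1$ to $\rho^*$, by the argument of Appendix A.5.

Now let $w_2\to\infty$, choosing such an $\eta$ for each $w_2$. In (12), $c\to(p-qr)^2$. For the rule $F_t$ this gives
$$r\to\frac{tpq}{1+tq^2},\qquad c\to\frac{p^2}{(1+tq^2)^2},\qquad a+tc\to1+\frac{tp^2}{1+tq^2}.$$
For $t\in(0,1)$, the last limit is below $1/(1-t)$ when $t>(p^2-1)/(p^2+q^2)$, and above it when $t$ is smaller than this threshold. Hence
$$\rho^*\to\max\Big\{1,\frac{p^2+q^2}{1+q^2}\Big\}.\tag{13}$$
If $p<1$, then $r=0$ gives $c<1$ for large $w_2$, so $\rho^*=1$ exactly.

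**Sharpness in Theorem 4.** Given $R\ge1$, let $x>1$ solve $R=1-x+2\sqrt{x(x-1)}$. Put
$$D=\sqrt{x(x-1)},\qquad s=x-D\in(0,1),\qquad q^2=\frac1s-1,\qquad p^2=\frac Ds .$$
By (13), $\rho^*\to D+1-s=R$. For the rule $F_1$, we have $a+c\to1+D$ and $c\to sD$. Since $D(x-s)=x(x-1)$, the larger root of $\Delta_u$ tends to $x$. Together with (4), this gives $\rho(F_1)\to x$.

For $R=1$ the parameters are $p=1$ and $q^2=1/2$. Letting $p\uparrow1$ keeps $\rho^*=1$ exactly, while $\rho(F_1)\to4/3$. □

**Proof of Proposition 1.** Since $\Delta_u(a)=c(1-a)\le0$, every rule has $\rho(F)\ge a$. For $t>0$, take $q^2=1/t$ and $p\uparrow1$. Then $\rho^*=1$ and $a\to1+t/4$.

For $t=0$, take $q=p>1$. Then $\rho^*\to2p^2/(1+p^2)<2$, while $\rho(F_0)\ge p^2$, which is arbitrarily large. □

**Zero–one metrics.** By (7), the worst $h$ for the second coordinate lies in the span of $\zeta_1$ and $\zeta_2$. Its coefficients do not depend on the $\delta_j$ or the signs. The metric $Z=B$ has
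$$h=\sum_{j=1}^2\pm\,w_j\sqrt{Q(J=j)\,\delta_j(1-\delta_j)}\;\zeta_j+w(\delta_J-\mu).$$
The sum has norm of order $\sqrt{\delta_1+\delta_2}$, and the last term has norm $O(\delta_1+\delta_2)$. Let $\delta_1,\delta_2\to0$ with a suitable ratio and signs. Then $h/\|h\|$ approaches any prescribed unit combination of $\zeta_1$ and $\zeta_2$.

Finally, $\sqrt V$ is a seminorm in $h$ bounded by $\sqrt{\rho(F_1)}\,\|h\|$, and $\rho(F_1)$ does not depend on the $\delta_j$ or the signs. So the variance ratio of $Z=B$ converges to the extreme value. □
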